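\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\Sstate}{\mathcal{S}}
\newcommand{\Action}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\Borel}{\mathscr{B}}
\newcommand{\Test}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\Lim}{Lim}
\DeclareMathOperator{\Hess}{Hess}

\title{Measurable Tangent Fields in Wasserstein Policy Space:\\ \large A Short Proof, with a Direct Derivation of the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dus recently proved that a curve of policies which is absolutely continuous in the Wasserstein sense at every state has a tangent velocity field that is jointly measurable in time, state and action. We give a one-page proof of this theorem, valid for any measurable state space. The field is written down as a pointwise limit of gradients of test functions, each being the first in a fixed list to nearly minimize a quadratic energy. Measurability can be read off the formula, and convergence follows by completing a square. The proof uses no selection theorem and no differentiation of measures, and it does not assume the existence of a velocity field for a single curve. We then give a short proof of the formula for the Hessian of the average cost, which Dus obtained formally, under explicit regularity assumptions.
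\end{abstract}

\section{Introduction}

When a policy moves, the action distribution at each state has a velocity. Can these velocities be assembled into one measurable function of time, state and action? The Wasserstein formulation of reinforcement learning of Dus \cite{dus} depends on the answer, because its metric, its geodesics and its Hessian are all defined by integrating velocities over states. The answer is yes. This is Theorem 3.1 of \cite{dus}, the main rigorous theorem of that work, and our purpose is to prove it simply.

\paragraph{Velocity Fields of Wasserstein Curves.}
For a single curve, the tangent field was constructed by Ambrosio, Gigli and Savar\'e \cite[Theorem 8.3.1]{ags} by duality in space and time. Versions of the duality argument with time-independent test functions appear in \cite{giglihan,dolera}. The quadratic energy that we minimize is classical: it defines the dual norm of the time derivative in \cite{dawson,giglihan}. Its time integral is the Action Matching loss of \cite[Section 2.2]{action}, where the square is completed as it is here.

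\paragraph{Dependence on a Parameter.}
Jointly measurable velocities are known in fibered and conditional optimal transport \cite{peszek,barboni,han} and for random measures \cite{pinzi}. These results hold almost everywhere for a reference measure on the parameter. A policy space has no fixed reference measure, since the stationary distribution changes with the policy, and the theorem of \cite{dus} holds at \emph{every} state. The only earlier proof of it that we know is the one in \cite{dus}. That proof starts from \cite[Theorem 8.3.1]{ags} and encodes the velocity as a vector measure. It shows through the Benamou--Brenier functional that this measure has a Borel graph as a function of the state, applies the Borel graph theorem, and recovers a density by martingale convergence.

\paragraph{Measurable Limits.}
Taking the first admissible element of a countable list is an old way to preserve measurability, familiar from the theorems of Pettis and of Kuratowski and Ryll-Nardzewski. Stochastic analysis uses measurably chosen, rapidly convergent sequences to obtain versions that are jointly measurable in a parameter; see \cite{strickeryor} and \cite[Section 3]{neufeldnutz}. We borrow both ideas, but none of these results.

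\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A Formula for the Tangent Field.} We observe that the first-index rule can be applied directly to the quadratic energy. This energy is computed from the policy alone, yet up to a constant it is the squared distance to the unknown velocity. One limit therefore gives measurability, tangency and the norm bound together (Theorem \ref{th:main}). Beyond elementary measure theory, we use only the Riesz representation theorem in Hilbert space and the existence of the metric derivative.

\item \textbf{A Direct Route to the Hessian.} The other principal result of \cite{dus} is a formal expression for the Hessian of the average cost (Theorem 4.2 there). We prove it by keeping the $Q$-function frozen and varying the geodesic in the direction $\nabla_a Q^\pi$ (Theorem \ref{th:hessian}). This removes the Lagrange multiplier, the Hamilton--Jacobi equation, the time derivatives of the value functions and the assumption of a positive stationary density.
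\end{enumerate}

Section \ref{sec:policy} fixes the notation and records two Taylor estimates. Section \ref{sec:tangent} proves the main theorem. Section \ref{sec:hessian}, which can be read independently of Section \ref{sec:tangent}, treats the Hessian.

\section{Policy Space and Dynamic Policies}\label{sec:policy}

\subsection{States, Actions and Tangent Spaces}

The \textbf{state space} $(\Sstate,\Sigma)$ is any measurable space, and the \textbf{action space} $\Action$ is any nonempty closed subset of $\R^d$. This includes the setting of \cite[Section 3]{dus}, where each of the two is a Euclidean space or a compact convex subset of one. We write $\Ptwo(\Action)$ for the probability measures on $\Action$ with finite second moment, $W_2$ for the quadratic Wasserstein distance, and $\langle\nu,f\rangle:=\int f\,\mathrm{d}\nu$. Gradients are always taken in the action variable.

Let $\Test:=C_c^\infty(\R^d)$. Test functions need not vanish on $\partial\Action$, so our continuity equations include the zero-flux condition. The \textbf{tangent space} at $\nu\in\Ptwo(\Action)$ is
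\[
T_\nu:=\overline{\{\nabla\varphi:\varphi\in\Test\}}^{\,L^2(\nu;\R^d)}.
\]

\begin{definition}[Dynamic Policy]
A policy is a measurable map from $\Sstate$ to $\Ptwo(\Action)$. A dynamic policy is a family of policies $(\pi_t)_{t\in I}$, $I=[0,T]$, such that $t\mapsto\pi_t(s)$ is in $AC^2(I;\Ptwo(\Action))$ for every $s$. That is, for some $m_s\in L^2(I)$,
\[
W_2(\pi_t(s),\pi_{t'}(s))\le\int_t^{t'}m_s(r)\,\mathrm{d}r\qquad(t\le t').
\]
\end{definition}

We use two textbook facts. An absolutely continuous curve in a metric space has a finite metric derivative at almost every time \cite[Theorem 1.1.2]{ags}; here it is
\[
|\pi_t'|(s):=\lim_{h\to0}\frac{W_2(\pi_{t+h}(s),\pi_t(s))}{|h|}.
\]
A real function on $I\times\Sstate$ that is continuous in $t$ and measurable in $s$ is jointly measurable \cite[Lemma 4.51]{ab}.

\subsection{Increments of Test Functions}

\begin{lemma}[Taylor Estimates]
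For $\varphi\in\Test$ and $\nu,\nu'\in\Ptwo(\Action)$,
\begin{align}
|\langle\nu'-\nu,\varphi\rangle|&\le\|\nabla\varphi\|_\infty\,W_2(\nu,\nu'),\label{eq:taylor1}\\
|\langle\nu'-\nu,\varphi\rangle|&\le\|\nabla\varphi\|_{L^2(\nu)}\,W_2(\nu,\nu')+\tfrac12\|\nabla^2\varphi\|_\infty\,W_2^2(\nu,\nu').\label{eq:taylor2}
\end{align}
\end{lemma}

\begin{proof}
The increment $|\varphi(b)-\varphi(a)|$ is at most $\|\nabla\varphi\|_\infty|b-a|$, and also at most $|\nabla\varphi(a)|\,|b-a|+\frac12\|\nabla^2\varphi\|_\infty|b-a|^2$. Integrate against a coupling of $\nu$ and $\nu'$, apply the Cauchy--Schwarz inequality, and take the infimum over couplings.
\end{proof}

\section{Wasserstein Geometry and Measurable Tangent Fields}\label{sec:tangent}

\begin{theorem}[Measurable Tangent Field; Theorem 3.1 of \cite{dus}]\label{th:main}
Let $(\pi_t)_{t\in I}$ be a dynamic policy. There is a $\Borel(I)\otimes\Sigma\otimes\Borel(\Action)$-measurable map $(t,s,a)\mapsto v_t(s,a)\in\R^d$ with the following properties at every state $s\in\Sstate$.
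\begin{enumerate}
\item For every $\phi\in C_c^\infty((0,T)\times\R^d)$,
\[
\int_0^T\!\!\int_\Action\big(\partial_t\phi(t,a)+v_t(s,a)\cdot\nabla\phi(t,a)\big)\,\mathrm{d}\pi_t(s)(a)\,\mathrm{d}t=0.
\]
\item For almost every $t\in I$,
\[
v_t(s,\cdot)\in T_{\pi_t(s)}\qquad\text{and}\qquad\|v_t(s,\cdot)\|_{L^2(\pi_t(s))}\le|\pi_t'|(s).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $C_0(\R^d;\R^d)$ is separable, we can fix $\varphi_1,\varphi_2,\ldots\in\Test$ whose gradients are dense in $\{\nabla\varphi:\varphi\in\Test\}$ for the uniform norm. These gradients are then dense in every $T_\nu$. Put $\pi_t:=\pi_T$ for $t>T$. For a sequence in $\R$ or $\R^d$, let $\Lim$ denote its limit if it converges, and $0$ otherwise. This operation preserves measurability.

\paragraph{1. Definition of the Field.}
Set
\begin{align*}
E_k(t,s)&:=\langle\pi_t(s),|\nabla\varphi_k|^2\rangle-2\Lim_{j\to\infty}j\,\langle\pi_{t+1/j}(s)-\pi_t(s),\varphi_k\rangle,\\
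k_n(t,s)&:=\min\big\{k:\ E_k(t,s)\le\inf\nolimits_l E_l(t,s)+2^{-n}\big\},\\
v_t(s,a)&:=\Lim_{n\to\infty}\nabla\varphi_{k_n(t,s)}(a),
\end{align*}
with $k_n(t,s):=1$ where the infimum is $-\infty$. For $\varphi\in\Test$, estimate \eqref{eq:taylor1} shows that $\langle\pi_t(s),\varphi\rangle$ is continuous in $t$ and measurable in $s$, hence jointly measurable. The three lines above involve only countable operations, so $E_k$, $k_n$ and $v$ are jointly measurable.

\paragraph{2. The Derivative at a Fixed Time.}
From now on fix $s$ and write $\nu_t:=\pi_t(s)$. By \eqref{eq:taylor1}, each function $t\mapsto\langle\nu_t,\varphi_k\rangle$ is absolutely continuous. Call $t\in(0,T)$ \emph{good} if all these functions are differentiable at $t$ and $|\pi_t'|(s)$ exists and is finite. Almost every $t$ is good.

Let $t$ be good and $\varphi\in\Test$. By \eqref{eq:taylor1} applied to $\varphi-\varphi_k$, the upper and lower limits of $\langle\nu_{t+h}-\nu_t,\varphi\rangle/h$ as $h\to0$ differ by at most $2|\pi_t'|(s)\,\|\nabla\varphi-\nabla\varphi_k\|_\infty$. As $k$ is arbitrary, $\frac{d}{dt}\langle\nu_t,\varphi\rangle$ exists. It is linear in $\varphi$, and by \eqref{eq:taylor2} its modulus is at most $|\pi_t'|(s)\,\|\nabla\varphi\|_{L^2(\nu_t)}$. The Riesz representation theorem gives $w\in T_{\nu_t}$ such that
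\begin{equation}\label{eq:riesz}
\|w\|_{L^2(\nu_t)}\le|\pi_t'|(s),\qquad\frac{d}{dt}\langle\nu_t,\varphi\rangle=\langle\nu_t,w\cdot\nabla\varphi\rangle\quad\text{for all }\varphi\in\Test.
\end{equation}

\paragraph{3. Completing the Square.}
At the same good time, \eqref{eq:riesz} gives
\[
E_k(t,s)=\|\nabla\varphi_k-w\|^2_{L^2(\nu_t)}-\|w\|^2_{L^2(\nu_t)}.
\]
By density, $\inf_lE_l(t,s)=-\|w\|^2_{L^2(\nu_t)}$. The choice of $k_n$ therefore yields
\[
\int_\Action\sum_{n\ge1}|\nabla\varphi_{k_n(t,s)}-w|^2\,\mathrm{d}\nu_t\le\sum_{n\ge1}2^{-n}<\infty.
\]
The series is finite $\nu_t$-almost everywhere, so its terms tend to zero there. Thus $v_t(s,\cdot)=w$ $\nu_t$-almost everywhere, which proves property 2.

\paragraph{4. The Continuity Equation.}
For $\phi$ as in property 1, write $\phi_t:=\phi(t,\cdot)$ and $g(t):=\langle\nu_t,\phi_t\rangle$. Then
\[
g(t+h)-g(t)=\langle\nu_{t+h},\phi_{t+h}-\phi_t\rangle+\langle\nu_{t+h}-\nu_t,\phi_t\rangle.
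\]
With \eqref{eq:taylor1}, this shows that $g$ is absolutely continuous. With \eqref{eq:riesz} and Step 3, it shows that $g'(t)=\langle\nu_t,\partial_t\phi_t+v_t(s,\cdot)\cdot\nabla\phi_t\rangle$ at every good time. Since $g(0)=g(T)=0$, integration over $I$ proves property 1.
\end{proof}

\begin{remark}[Uniqueness and Minimality]
Properties 1 and 2 identify $v$ as the tangent velocity field in the sense of \cite{ags,dus}. Indeed, fix $s$ and let $u$ be another Borel field satisfying property 1, with $\int_I\|u_t\|_{L^2(\nu_t)}\,\mathrm{d}t<\infty$. The test functions $\chi(t)\varphi_k(a)$, $\chi\in C_c^\infty(0,T)$, show that $u_t-v_t(s,\cdot)$ is orthogonal to $T_{\nu_t}$ for almost every $t$. So $v_t(s,\cdot)$ is the orthogonal projection of $u_t$ onto $T_{\nu_t}$. It is therefore the only tangent solution and the only solution of least norm.
\end{remark}

\section{Hessian Analysis along Geodesics}\label{sec:hessian}

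The second-order calculus of \cite{dus} is carried out under the convention that everything is smooth enough to be differentiated. To obtain a statement that can be checked, we replace this convention by explicit bounds. Their role is to justify differentiations and limits, and we do not claim that they are the weakest possible.

\subsection{Dynamics, Regularity and Geodesics}

Let $\Action$ now be $\R^d$ or a compact convex set with nonempty interior. Let $L^\infty(\Sstate)$ be the bounded measurable functions with the supremum norm. Let $C_b^k$ be the measurable functions on $\Sstate\times\Action$ that are $C^k$ in $a$, with all $a$-derivatives of order at most $k$ bounded on $\Sstate\times\Action$. Given a transition kernel $\mathcal{T}$ and a policy $\pi$, put
\[
(\pi f)(s):=\int_\Action f(s,a)\,\mathrm{d}\pi(s)(a),\qquad Q^u(s,a):=\int_\Sstate u(s')\,\mathcal{T}(s,a,\mathrm{d}s'),\qquad P^\pi u:=\pi Q^u.
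\]
We assume the following.
\begin{itemize}
\item \textbf{Ergodicity,} as in \cite[Section 3]{dus}. For every policy $\pi$, the operator $P^\pi$ is compact on $L^\infty(\Sstate)$, fixes only the constants, and has a unique invariant probability measure $\mu_\pi$.
\item \textbf{Smoothness.} The cost $c$ is in $C_b^2$, and $u\mapsto Q^u$ is bounded from $L^\infty(\Sstate)$ to $C_b^2$.
\end{itemize}
The objective is the average cost $J(\pi):=\langle\mu_\pi,\pi c\rangle$.

\begin{definition}[Regular Geodesic]
A path is a family of policies $(\pi_t)_{t\in[0,1]}$ together with a bounded measurable field $v_t(s,a)$, continuous in $(t,a)$, such that at every state
\begin{equation}\label{eq:ce}
\frac{d}{dt}\,\pi_tf_t=\pi_t(\partial_tf_t+v_t\cdot\nabla f_t)
\end{equation}
whenever $f$ is $C^1$ in $(t,a)$ and bounded with its first derivatives. Write $\mu_t:=\mu_{\pi_t}$ and $\E_t[f]:=\langle\mu_t,\pi_tf\rangle$. A geodesic is a path that minimizes $\int_0^1K(t)\,\mathrm{d}t$, where $K(t):=\frac12\E_t[|v_t|^2]$, among paths with the same endpoints. A path is regular if $v$ is $C^1$ in $(t,a)$ with derivatives bounded on $[0,1]\times\Sstate\times\Action$, and no $\pi_t(s)$ charges $\partial\Action$.
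\end{definition}

The boundary condition is empty when $\Action=\R^d$. It also holds whenever the policies have densities, as they do in the computation of geodesics in \cite{dus}.

\subsection{Comparison of Stationary Distributions}

Fix a probability measure $\rho$ on $\Sstate$ and put $L_\pi u:=u-P^\pi u+\langle\rho,u\rangle\mathbf{1}$, so that $\mu_\pi L_\pi=\rho$. If $L_\pi u=0$, then $\langle\rho,u\rangle=0$, so $u=P^\pi u$ is constant and hence zero. By the Fredholm alternative, $L_\pi$ is invertible. Thus $\mu_\pi=\rho L_\pi^{-1}$, and
\[
R_\pi g:=L_\pi^{-1}g-\langle\mu_\pi,L_\pi^{-1}g\rangle\mathbf{1}
\]
is the unique solution of the Poisson equation $(I-P^\pi)u=g-\langle\mu_\pi,g\rangle\mathbf{1}$ with $\langle\mu_\pi,u\rangle=0$. Along a path starting at $\pi_0=\pi$, the $Q$-function, the anticipation potential and the alignment potential of \cite{dus} are
\[
Q^\pi:=c+Q^{R_\pi(\pi c)},\qquad U_t:=Q^{R_{\pi_t}(\frac12\pi_t|v_t|^2)},\qquad\Psi:=R_\pi G,\quad\text{where }G:=\pi(v_0\cdot\nabla Q^\pi).
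\]

The identity \eqref{eq:compare} below is the classical perturbation formula for Markov chains \cite{schweitzer}. Applied to the cost, it gives the performance difference formula \cite{cao,kakade}.

\begin{lemma}[Comparison Identity]\label{lem:compare}
For any policies $\pi,\tilde\pi$ and any $g\in L^\infty(\Sstate)$,
\begin{equation}\label{eq:compare}
\langle\mu_{\tilde\pi}-\mu_\pi,g\rangle=\langle\mu_{\tilde\pi},(\tilde\pi-\pi)Q^{R_\pi g}\rangle.
\end{equation}
Along a regular path, $R_{\pi_t}$ is $C^1$ in operator norm, $\mu_t$ is $C^1$ in total variation, and
\begin{equation}\label{eq:mudot}
\langle\dot\mu_t,g\rangle=\E_t\big[v_t\cdot\nabla Q^{R_{\pi_t}g}\big].
\end{equation}
\end{lemma}

\begin{proof}
With $u=R_\pi g$, the left side of \eqref{eq:compare} is $\langle\mu_{\tilde\pi},u-P^\pi u\rangle=\langle\mu_{\tilde\pi},P^{\tilde\pi}u-P^\pi u\rangle$, which is the right side. Along a regular path, two applications of \eqref{eq:ce} bound the first two time derivatives of $P^{\pi_t}u=\pi_tQ^u$ by $C\|u\|_\infty$, uniformly in $(t,s)$. Hence $P^{\pi_t}$ is $C^1$ in norm, and so are $L_{\pi_t}^{-1}$, $\mu_t$ and $R_{\pi_t}$. For \eqref{eq:mudot}, apply \eqref{eq:compare} to $\pi_t$ and $\pi_{t+h}$, divide by $h$, and use \eqref{eq:ce}.
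\end{proof}

\subsection{The First Variation of a Geodesic}

We vary the geodesic by pushing the actions along a vector field, in the manner of \cite{jko}. Below, $DY$ denotes the Jacobian matrix of $Y$ in the action variable.

\begin{proposition}[Momentum Balance]\label{prop:momentum}
Along a regular geodesic, every vector field $Y(s,a)$ with components in $C_b^1$ satisfies
\begin{equation}\label{eq:momentum}
\frac{d}{dt}\E_t[v_t\cdot Y]=\E_t\big[v_t\cdot(DY)v_t+\nabla U_t\cdot Y\big]\qquad(0\le t\le1).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:ce}, the map $t\mapsto\pi_t|v_t|^2$ is Lipschitz into $L^\infty(\Sstate)$, so Lemma \ref{lem:compare} makes $t\mapsto U_t$ continuous into $C_b^2$. By the same lemma, \eqref{eq:ce} and dominated convergence, both sides of \eqref{eq:momentum} exist and are continuous in $t$, and their difference is
\begin{equation}\label{eq:difference}
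\langle\dot\mu_t,\pi_t(v_t\cdot Y)\rangle+\E_t\big[(\partial_tv_t+(Dv_t)v_t-\nabla U_t)\cdot Y\big].
\end{equation}

\paragraph{1. Removing the Boundary.}
Expression \eqref{eq:difference} contains no derivative of $Y$, and no $\pi_t(s)$ charges $\partial\Action$. When $\Action$ is compact, smooth cutoffs and dominated convergence therefore reduce us to a field $Y$ that vanishes near $\partial\Action$. We extend it by zero to $\R^d$.

\paragraph{2. Varying the Path.}
Let $\chi\in C_c^\infty(0,1)$. For small $|\eps|$, the map $X_t(s,\cdot):a\mapsto a+\eps\chi(t)Y(s,a)$ is a diffeomorphism of $\Action$. Its inverse is given by Picard iteration, so it is jointly measurable and continuous in $(t,a)$. Applying \eqref{eq:ce} to $f_t\circ X_t$ shows that
\[
\pi_t^\eps(s):=X_t(s,\cdot)_\#\pi_t(s),\qquad v_t^\eps\circ X_t:=v_t+\eps\big(\dot\chi\,Y+\chi\,(DY)v_t\big)
\]
define a path with the same endpoints. Let $\mu_t^\eps$ and $K^\eps(t)$ be its stationary distribution and kinetic energy. Identity \eqref{eq:compare} with $g=\frac12\pi_t|v_t|^2$ gives
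\[
K^\eps(t)-K(t)=\Big\langle\mu_t^\eps,\ \pi_t\Big(\tfrac12|v_t^\eps\circ X_t|^2-\tfrac12|v_t|^2+U_t\circ X_t-U_t\Big)\Big\rangle.
\]
With arbitrary $g$, it gives $\|\mu_t^\eps-\mu_t\|_{TV}=O(\eps)$ uniformly in $t$. Hence, again uniformly in $t$,
\[
K^\eps(t)-K(t)=\eps\,\dot\chi\,\E_t[v_t\cdot Y]+\eps\,\chi\,\E_t\big[v_t\cdot(DY)v_t+\nabla U_t\cdot Y\big]+O(\eps^2).
\]
By minimality, the coefficient of $\eps$ has integral zero for every $\chi$. This is \eqref{eq:momentum} in the sense of distributions, and continuity extends it to every $t\in[0,1]$.
\end{proof}

\subsection{The Hessian Formula}

\begin{theorem}[Hessian of the Average Cost; Theorem 4.2 of \cite{dus}]\label{th:hessian}
Along a regular geodesic starting at $\pi_0=\pi$,
\[
\frac{d^2}{dt^2}J(\pi_t)\Big|_{t=0}=\E_0\Big[\Hess_aQ^\pi(v_0,v_0)+\nabla Q^\Psi\cdot v_0+\nabla Q^\pi\cdot\nabla U_0\Big].
\]
\end{theorem}

\begin{proof}
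Put $A_t:=(\pi_t-\pi)Q^\pi$. Identity \eqref{eq:compare} with $g=\pi c$ gives
\[
J(\pi_t)-J(\pi)=\langle\mu_t,(\pi_t-\pi)c\rangle+\langle\mu_t-\mu_0,\pi c\rangle=\langle\mu_t,A_t\rangle.
\]
The function $Q^\pi$ does not depend on $t$, so \eqref{eq:ce} yields
\[
\frac{d}{dt}J(\pi_t)=\langle\dot\mu_t,A_t\rangle+\E_t[v_t\cdot\nabla Q^\pi].
\]
We differentiate each term at $t=0$. We have $A_0=0$, and $A_t/t\to G$ pointwise and boundedly, while $\dot\mu_t\to\dot\mu_0$ in total variation. So the first term has derivative $\langle\dot\mu_0,G\rangle$, which equals $\E_0[\nabla Q^\Psi\cdot v_0]$ by \eqref{eq:mudot}. By Proposition \ref{prop:momentum} with $Y=\nabla Q^\pi$, the second term has derivative $\E_0[\Hess_aQ^\pi(v_0,v_0)+\nabla Q^\pi\cdot\nabla U_0]$.
\end{proof}

\end{document}
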